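# A Sixth Power Law for Optimal Boundary Control of a Reaction Diffusion Equation at the Edge of Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper contains two results on the optimal stabilization of $z_t=z_{xx}+z^2$ on the unit interval, insulated at one end and under Robin control at the other. The first is that, at distance $\epsilon$ from a Lipschitz state on the boundary of the stabilizable set, along an inward transversal line, the optimal quadratic cost is asymptotic to $\Gamma\epsilon^{-6}$. We give a formula for $\Gamma$ and show that merely preventing blow up costs the same to leading order. The second is that all nearly optimal controls, multiplied by $\epsilon^3$, converge in $L^2$ to one profile, which we identify.

## I. Introduction

In 2000 Fernández-Cara and Zuazua [7] showed that a superlinear source can make a heat equation blow up whatever control is applied. Krener [10] extended Al'brekht's power series method [1] to one such system, a boundary controlled rod with source $z^2$. In his simulations the largest uniform temperature that returns to zero is about $0.7$ without feedback, $1$ with linear feedback and $4$ with cubic feedback. This growth must stop at the boundary of the set $\mathcal D$ of stabilizable states. Al'brekht's series describes the optimal cost $V$ near the origin. What are the leading terms of the optimal cost and the optimal control at the edge of $\mathcal D$?

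To each $z^*\in\partial\mathcal D$ we attach a positive weight $w(t)$, read off from a linear adjoint equation. If $z^*$ is a Lipschitz function, we prove that the optimal cost and all nearly optimal controls satisfy
$$
\epsilon^6V(z^*-\epsilon)\to144\cdot84^6I^7,\qquad \epsilon^3u_\epsilon\to-12(84I)^3w^{3/7}\ \text{ in }L^2,\qquad I=\int_0^\infty w^{6/7}dt. \tag{1}
$$
Heuristically, the control $u=-12\delta^{-3}$ imitates an infinitely cold wall at distance $\delta$ beyond the end of the rod. Holding the wall at distance $\delta(t)$ uses up $84\int w\delta\,dt$ of the margin $\epsilon$. Minimizing $\int u^2dt$ within this margin gives (1).

Section Two sets up the problem. Section Three studies the infinitely cooled rod, which turns out to be a regular problem on a nine dimensional ball, and Section Four constructs $w$. In Section Five we bound the cost from below by completing a square in the boundary layer. In Section Six we construct matching controls and state the full theorem.

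Taylor expansions and differentiability of infinite dimensional optimal costs are studied in [4], [11], and feedbacks with guaranteed basins in [3], [17]. For the source $z^3$ with Dirichlet control, Lü and Wang [12] recently proved global controllability, so there is no edge. We know of no earlier determination of even the exponent in (1). Several of our tools are borrowed. Solutions with infinite boundary values go back to [9], [14], and Díaz [6] used them as obstructions to control. Bounds by test functions follow [8], [2], the bound on the threshold solution follows [13], and Section Four uses a simple case of exponential separation [15]. The last phase of our control is a slow passage along steady states, as in Coron and Trélat [5].

## II. Stabilizable States of the Rod

Let $y=1-x$ be the distance from the controlled end. The system of [10] is
$$
z_t=z_{yy}+z^2,\quad z_y(1,t)=0,\quad z(0,t)-z_y(0,t)=u(t),\quad z(\cdot,0)=z^0\in C[0,1]. \tag{2}
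$$
A coefficient $\alpha>0$ on $z^2$ is removed by multiplying $z$ and $u$ by $\alpha$. Controls are measurable and bounded on bounded intervals. The weak solution is continuous, and it exists as long as it is bounded above.

A control and its trajectory are *safe* if $z$ exists for all time, and *stabilizing* if also $z\to0$ uniformly. The set $\mathcal D\subset C[0,1]$ consists of the states that have a stabilizing control. The optimal cost $V(z^0)$ is the infimum over stabilizing controls of
$$
J=\int_0^\infty\Big(\int_0^1z^2\,dy+u^2\Big)dt .
$$
We write $\langle f,g\rangle=\int_0^1fg\,dy$ and $\|f\|=\sup|f|$. Constants $c,C>0$ never depend on $\epsilon$. We use the maximum principle and local parabolic estimates freely, see [16].

*Two bounds for all controls.* If $\varphi$ is smooth, $\varphi_y(1,t)=0$ and $\varphi_y(0,t)=\varphi(0,t)$, then
$$
\frac d{dt}\langle\varphi,z\rangle=\langle\varphi_t+\varphi_{yy},z\rangle+\langle\varphi,z^2\rangle+\varphi(0,t)u. \tag{3}
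$$
The function $-6y^{-2}-6(2-y)^{-2}-\|z^0\|$ is a subsolution that tends to $-\infty$ at $y=0$, so
$$
z\ge-6y^{-2}-6-\|z^0\|. \tag{4}
$$
For $n=4,5$ let $\varphi=(1-x^2)^n$ and $m_n=\langle\varphi,z\rangle/\langle\varphi,1\rangle$. Since $\langle\varphi'',1\rangle=0$, completing the square in $z-m_n$ in (3) gives
$$
m_n'\ge m_n^2-\gamma_n^2,\qquad \gamma_n^2=\frac{\int_0^1(\varphi'')^2/\varphi}{4\int_0^1\varphi}<\infty .
$$
If $m_n$ ever exceeds $\gamma_n$, it blows up. Together with (4), this shows that every safe trajectory satisfies
$$
m_n(t)\le\gamma_n,\qquad \langle y^4,|z(\cdot,t)|\rangle\le C(1+\|z^0\|)\qquad(t\ge0). \tag{5}
$$

*Constant cooling.* If $z\le0$ at some time and $u=0$ afterwards, then $z$ lies between zero and a solution of the linear heat equation, so it decays exponentially. Starting from zero, one unit of time with $u=-1$ makes $z<0$ on $[0,1]$. By continuous dependence and comparison there is $\eta_*\in(0,1/2)$ such that the same holds from every state $z\le\eta_*$, with $z\le1$ meanwhile.

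Let $z_M$ be the solution with $u\equiv-M$. On a bounded time interval it lies below any given trajectory from $z^0$ once $M$ is large. Hence $z^0\in\mathcal D$ if and only if $z_M(\cdot,T)<0$ for some $M,T>0$. So $\mathcal D$ is open, and it contains every state lying below one of its members. In particular, if $z^*\in\partial\mathcal D$, then $z^*\notin\mathcal D$ and $z^*-b\in\mathcal D$ for all constants $b>0$.

## III. The Rod Under Infinite Cooling

Fix $z^*\in\partial\mathcal D$ and let $z_M$ start from $z^*$. As $M\to\infty$, the life span of $z_M$ increases to some $T^*\le\infty$ and $z_M$ decreases to a limit $Z$. By (4), $Z$ is locally bounded on $(0,1]\times[0,T^*)$. So it solves $Z_t=Z_{yy}+Z^2$ and $Z_y(1,t)=0$, and it takes the initial value $z^*$ continuously for $y>0$.

Let $T<T^*$, and let $K>0$ satisfy $z_M\le K$ on $[0,T]$ for all large $M$. For $b\ge0$ the function $z_M-be^{2Kt}$ is a subsolution. Hence every safe trajectory with $z^0\ge z^*-b$ satisfies
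$$
z\ge Z-be^{2Kt}\qquad(0\le t\le T). \tag{6}
$$

*The boundary layer.* Write $M=12\delta^{-3}+6\delta^{-2}$, and put $\omega=2K+1/t$ and $\bar z=\omega-6(y+\delta)^{-2}$. Then $\bar z-\bar z_y\ge-M$ at $y=0$, $\bar z_y>0$ at $y=1$, and $\bar z>K$ for small $t$. Where $\bar z\le K$ we have $6(y+\delta)^{-2}\ge\omega-K$, so
$$
\bar z_t-\bar z_{yy}-\bar z^2=-t^{-2}-\omega^2+12\omega(y+\delta)^{-2}\ge-t^{-2}+\omega(\omega-2K)\ge0 .
$$
Only at such points could $z_M$ exceed $\bar z$, so $z_M\le\bar z$. Therefore $z_M(0,t)\to-\infty$ for $t>0$, and
$$
-6-\|z^*\|\le Z+6y^{-2}\le2K+1/t\qquad(0<t\le T). \tag{7}
$$
The compact sets $\{z_M\ge a\}$ are nested. So for compact $E\subset[0,T^*)$,
$$
\sup_{(0,1]\times E}Z<a\quad\Longrightarrow\quad z_M<a\ \text{ on }[0,1]\times E\text{ for large }M. \tag{8}
$$

*Nine dimensions.* Define $W$ by
$$
Z=-6y^{-2}+y^4W,
$$
and regard $y$ as the radius in the unit ball $B\subset\mathbb R^9$, where $\Delta=\partial_y^2+8y^{-1}\partial_y$ on radial functions. Away from the origin, substitution gives
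$$
W_t=\Delta W+y^4W^2,\qquad W_y+4W+12=0\ \text{ on }\partial B. \tag{9}
$$
By (7), $y^4W$ is bounded locally in $t>0$. Thus $W$ is bounded in $L^2(B)$ locally in time, and it solves a linear equation with bounded potential $y^4W$. Cutting off a test function at radius $\rho$ makes an error $O(\rho^{-2}\rho^{-4}\rho^9)$, so the equation holds in distributions across the origin. The coefficient $y^4$ is smooth on $B$. Parabolic regularity therefore makes $W$ smooth on $\bar B\times(0,T^*)$, with local bounds that depend only on those in (7).

*A global bound.* Apply (5) and (6) to a stabilizing trajectory from $z^*-b$, and let $b\to0$. This gives $m_4\le\gamma_4$ for $Z$. By (4), $\langle y^4,|Z|\rangle\le C$ on $[0,T^*)$.

Fix $t_0\in(0,T^*)$. Since $W$ is smooth, $Z_y(\cdot,t_0)>0$ on some interval $(0,2\rho]$. For $l\le\rho$, the difference $Z(2l-y,t)-Z(y,t)$ solves a linear equation on $0<y<l$, with potential bounded above on $[t_0,T]$. It vanishes at $y=l$, tends to $+\infty$ as $y\to0$, and is nonnegative at $t_0$. So it stays nonnegative, and $Z$ is nondecreasing on $(0,\rho]$ for $t\ge t_0$. With the weighted bound, this gives $\langle1,Z^+\rangle\le C$ on $[t_0,T^*)$, where $Z^+=\max(Z,0)$.

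The function $Z^+$ vanishes near $y=0$, so it is a subsolution with Neumann conditions at both ends. For $k\le1$, the Neumann heat semigroup at time $k$ has norm at most $Ck^{-1/2}$ from $L^1$ to $L^\infty$. With $N=\sup_{t\le T}\|Z^+\|$, Duhamel's formula gives
$$
\|Z^+(\cdot,t)\|\le Ck^{-1/2}+Ck^{1/2}N\qquad(t_0+k\le t\le T).
$$
Fixing $k$ with $Ck^{1/2}\le1/2$ and $t_0+k<T^*$ bounds $N$ independently of $T$.

From now on fix $K>\max(1,\sup Z)$. By (8), this $K$ serves in (6) and (7) for every $T<T^*$. Comparison with $\dot z=z^2$ shows that $z_M$, for large $M$, lives until at least $T+1/K$. Hence $T^*=\infty$. Moreover, for each $\tau>0$, $W$ and each of its derivatives are bounded on $\bar B\times[\tau,\infty)$.

*The limit in time.* Equation (9) has the strict Lyapunov function
$$
\int_B\Big(\tfrac12|\nabla W|^2-\tfrac13y^4W^3\Big)+\int_{\partial B}(2W^2+12W).
$$
So the $\omega$-limit set of $W$ in $C^2(\bar B)$ is a nonempty connected set of radial equilibria. Each corresponds to a solution of $S''+S^2=0$ with $S'(1)=0$ and $S(0+)=-\infty$. If $a=S(1)$, then
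$$
y=\sqrt{3/2}\int_{-\infty}^{S(y)}\frac{dr}{\sqrt{a^3-r^3}}. \tag{10}
$$
Set $y=1$. By scaling there is exactly one root of each sign, $a_+\approx26.54$ and $a_-\approx-8.85$. The corresponding solutions $S_\pm$ are Weierstrass functions multiplied by $-6$. The integrand in (10) decreases with $a$, so $S_+>S_-$.

Thus $Z$ converges uniformly to $S_+$ or to $S_-$. In the second case $\sup_yZ(y,T)<0$ for large $T$, and (8) would put $z^*$ in $\mathcal D$. We conclude that
$$
\|Z(\cdot,t)-S_+\|\to0\qquad(t\to\infty). \tag{11}
$$

## IV. The Unstable Eigenvalue and the Adjoint Weight

Let $L=\partial_y^2+2Z$. The substitution $v=y^4f$ turns $v_t=Lv$, $v_y(1,t)=0$ into
$$
f_t=\Delta f+2y^4Wf,\qquad f_y+4f=0\ \text{ on }\partial B. \tag{12}
$$
Let $\kappa$ be the principal eigenvalue of the limit of this operator as $t\to\infty$, and let $\Phi>0$ be its eigenfunction on $\bar B$. Then $\psi=y^4\Phi$ satisfies $\psi''+2S_+\psi=\kappa\psi$. The difference $D=S_+-S_->0$ satisfies $D''+2S_+D=D^2$. Hence $\kappa\langle\psi,D\rangle=\langle\psi,D^2\rangle$, so $\kappa>0$.

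*The adjoint solution.* Let $U(t,s)$ be the propagator of (12) on radial functions, with the measure $y^8dy$. Let $\|\cdot\|_1$ be the corresponding $L^1$ norm. The Robin heat kernel at time one is continuous and positive on $\bar B\times\bar B$, and the potential is bounded for $t\ge\tau$. So for $t\ge\tau$ the kernel of $U(t+1,t)$ lies between two positive constants depending on $\tau$.

Put $H(t)=U(t,1)1$. For every $\gamma>0$ and large $t$, the functions $e^{(\kappa\pm\gamma)t}\Phi$ are a supersolution and a subsolution, by (11). Hence $\log H=(\kappa+o(1))t$ uniformly on $\bar B$.

For any solution $f$, later values of $f/H$ are averages of earlier ones. Over a unit time step, all the averaging densities dominate $cH(t)/\|H(t)\|_1$. As in Doeblin's argument, the oscillation of $f/H$ then shrinks by the factor $1-c$ at each step, so $f/H$ tends uniformly to a constant. For $0\le f\in L^1$, $s\ge\tau$ and $t\ge s+1$ we also have
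$$
\frac{c\|f\|_1}{\max H(s+1)}\le\frac{U(t,s)f}{H(t)}\le\frac{C\|f\|_1}{\min H(s+1)}. \tag{13}
$$
The limiting constant is therefore a bounded positive functional on $L^1$. It has a density $P(\cdot,s)$:
$$
\frac{U(t,s)f}{H(t)}\to\int_0^1P(y,s)f(y)\,y^8dy\quad\text{uniformly as }t\to\infty. \tag{14}
$$
Since $P(s)=U(t,s)^*P(t)$, the function $P$ is a smooth solution of the adjoint of (12) on $\bar B\times(0,\infty)$. By (13) it is positive, and
$$
\log P=-(\kappa+o(1))t\quad\text{uniformly as }t\to\infty. \tag{15}
$$
Any other positive radial adjoint solution has constant pairings with $U(t,s)f$ and with $H(t)$. By (14) it is a multiple of $P$.

The function $p=y^4P$ solves
$$
-p_t=p_{yy}+2Zp,\qquad p_y(1,t)=0 .
$$
Since $Z\le K$, the maximum principle shows that $p$ stays bounded as $t\to0$. Since $Z$ is bounded away from $y=0$, there is a limit $p_0(y)=p(y,0+)>0$ for every $y>0$. We multiply $H$ by a constant so that $\langle p_0,1\rangle=1$, and define the weight
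$$
w(t)=P(0,t)=\lim_{y\to0}y^{-4}p(y,t).
$$
It is smooth and positive for $t>0$, and it decays exponentially.

*A budget for safe trajectories.* Let $z$ be safe. For $t>0$,
$$
\frac d{dt}\langle p,z-Z\rangle=\langle p,(z-Z)^2\rangle .
$$
No boundary term appears at $y=0$, because $p=O(y^4)$ and $pZ_y-p_yZ=O(y)$. By (5) and (15), $\langle p,z-Z\rangle\to0$ as $t\to\infty$. As $t\to0$, Fatou's lemma applies by (6). Hence
$$
\int_0^\infty\langle p,(z-Z)^2\rangle\,dt\le\langle p_0,z^*-z^0\rangle. \tag{16}
$$

*A scaling identity.* The equation is invariant under $z\mapsto\lambda^2z(\lambda x,\lambda^2t)$. Put $\Lambda=2-(1-y)\partial_y$ and $F=\Lambda Z$. Both $F+2tZ_t$ and $Z_t$ solve $v_t=Lv$, so $F_t=LF-2Z_t$. Also $F_y(1,t)=0$. Near $y=0$ we have $F=-12y^{-3}+O(y^3)$ and $F_y=36y^{-4}+O(y^2)$. Therefore
$$
\frac d{dt}\langle p,F\rangle=\big[pF_y-p_yF\big]_0^1-2\langle p,Z_t\rangle=-84w-2\langle p,Z_t\rangle .
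$$
Now $W_t$ solves (12) and is bounded for large $t$. So $\langle p,Z_t\rangle$ is constant, and by (15) it is zero. Also $\langle p,F\rangle\to0$ by (15). Thus
$$
\langle p,\Lambda Z\rangle(t)=84\int_t^\infty w\,ds\qquad(t>0). \tag{17}
$$

## V. Completing the Square in the Boundary Layer

Let $h\in C[0,1]$ satisfy $\langle p_0,h\rangle=1$, and let $u_\epsilon$ be any safe control for $z^0=z^*-\epsilon h$. The right side of (16) is then $\epsilon$. We add to (16) an instance of (3) that is concentrated at the controlled end.

*The profile.* For large $R$ let
$$
\theta(r)=\Big((r+1)^4+\tfrac43(r+1)^{-3}-r^4\Big)\,\beta(r/R),\qquad \phi=r^4+\theta ,
$$
where $0\le\beta\le1$ is a fixed smooth function, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\phi>0$, $\theta(0)=7/3$ and $\theta'(0)=0$. Completing the square in $\xi$ gives
$$
G(r,\xi):=(r^2\xi+6)^2+\theta\xi^2+\theta''\xi=\phi\xi^2+\phi''\xi+36\ \ge\ \mu(r):=36-\frac{(\phi'')^2}{4\phi}.
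$$

On $[0,R]$ we have $\phi''=12(r+1)^{-2}\phi$. So $\mu=-48(r+1)^{-7}$, and $\int_0^R\mu=-8+O(R^{-6})$.

On $[R,2R]$ put $Y=-6r^{-2}$. Since $Y''=-Y^2$,
$$
G=\phi(\xi-Y)^2+(\theta''+2Y\theta)(\xi-Y)+(\theta'Y-\theta Y')'.
$$
Here $\phi\ge R^4$ and $\theta''+2Y\theta=O(R)$, so $\mu=(\theta'Y-\theta Y')'+O(R^{-2})$. The quantity $\theta'Y-\theta Y'$ equals $-72-48+O(1/R)$ at $R$ and vanishes at $2R$. Altogether,
$$
\int_0^{2R}\mu\,dr=112+O(1/R). \tag{18}
$$

*The test function.* Let $d(t)>0$ be smooth for $t>0$. Let $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi\not\equiv0$. Any such $\chi$ satisfies $(\chi')^2\le C\chi$. Put
$$
\delta=\epsilon d(t),\qquad r=y/\delta,\qquad \xi=\delta^2z,\qquad \varphi=\chi\,w\,e^y\delta^4\theta(r).
$$
For small $\epsilon$, $\varphi$ satisfies the boundary conditions required in (3). Uniformly for $r\le2R$ and $t\in\operatorname{supp}\chi$,
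$$
\begin{aligned}
p(z-Z)^2&=P\,(r^2\xi-y^2Z)^2=w(r^2\xi+6)^2+O(\epsilon)(\xi^2+1),\\
\varphi z^2+\varphi_{yy}z&=\chi w(\theta\xi^2+\theta''\xi)+O(\epsilon)\chi(\xi^2+1),\\
|\varphi_tz|&\le C\epsilon^2(\chi+|\chi'|)|\xi|\le C\epsilon^2(\chi\xi^2+1).
\end{aligned}
$$
On this compact set $w\phi$ has a positive lower bound. So for small $\epsilon$,
$$
\chi p(z-Z)^2+(\varphi_t+\varphi_{yy})z+\varphi z^2\ \ge\ \chi wG-C\epsilon(\chi\xi^2+1)\ \ge\ \chi w\mu(r)-C'\epsilon .
$$
Integrate over $0\le y\le2R\delta$ and $t\in\operatorname{supp}\chi$. By (16) and (3), the left side contributes at most $\epsilon-\int\varphi(0,t)u_\epsilon\,dt$. Divide by $\epsilon$, let $\epsilon\to0$, and then let $R\to\infty$. By (18),
$$
\liminf_{\epsilon\to0}\ \frac73\int\chi wd^4(-\epsilon^3u_\epsilon)\,dt\ \ge\ 112\int\chi wd\,dt-1 .
$$
Now take $d=w^{-1/7}/(84I_\chi)$, where $I_\chi=\int\chi w^{6/7}dt$. The right side becomes $1/3$, so
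$$
\liminf_{\epsilon\to0}\int\chi w^{3/7}(-\epsilon^3u_\epsilon)\,dt\ \ge\ 12\cdot84^3I_\chi^4. \tag{19}
$$
We apply the Cauchy–Schwarz inequality and let $\chi$ increase to $1$. With $I$ as in (1), not yet known to be finite, we obtain
$$
\liminf_{\epsilon\to0}\ \epsilon^6\int_0^\infty u_\epsilon^2\,dt\ \ge\ 144\cdot84^6I^7. \tag{20}
$$

## VI. Nearly Optimal Controls

Our controls will be the boundary values of supersolutions. We first treat a linear problem.

*A bounded corrector.* Let $\tau>0$, and let $v_\tau\in C^2[0,1]$ with $v_\tau'(1)=0$. Let $g$ be smooth on $(0,1]\times[\tau,\infty)$ with $|g|\le Cy^{-3}$. Suppose that
$$
\ell:=\langle p(\tau),v_\tau\rangle+\int_\tau^\infty\langle p,g\rangle\,ds<0. \tag{21}
$$
We claim that there is a function $v$ with $v(\cdot,\tau)=v_\tau$, smooth for $y>0$ and $s>\tau$ except for one upward jump in time, such that
$$
v_s-Lv\ge g,\qquad v_y(1,s)=0,\qquad |v|+y|v_y|\le C/y\qquad(s\ge\tau). \tag{22}
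$$

Both $y^{-4}v_\tau$ and $y^{-4}g$ are bounded in $L^1(B)$. So we can solve $v_s-Lv=g$ by
$$
y^{-4}v(s)=U(s,\tau)(y^{-4}v_\tau)+\int_\tau^sU(s,r)(y^{-4}g(r))\,dr. \tag{23}
$$
The function $\Psi=y^{-1}+y$ has $\Psi'(1)=0$ and satisfies
$$
-L\Psi\ge10y^{-3}-C\Psi\qquad(s\ge\tau). \tag{24}
$$
Cut off $v_\tau$ and $g$ near $y=0$, compare with multiples of $e^{Cs}\Psi$, and pass to the limit in $L^1(B)$. This gives $|v|\le C\Psi$ on bounded time intervals. Gradient estimates at scale $y$ then give $|v_y|\le Cy^{-2}$ there.

The same comparison shows that the times $r\in[s-1,s]$ in (23) contribute at most $C_*\Psi$ to $v(s)$, with $C_*$ independent of $s$. The rest of (23), divided by $H(s)$, tends uniformly to $\ell$. This follows from (14), with (13) as the integrable majorant. So for large $s$,
$$
v\le C_*\Psi-\tfrac12|\ell|\,y^4H. \tag{25}
$$

By (11), $L\psi\ge\kappa\psi/2$ for large $s$. With (24), this shows that for a large constant $N$ the function $q=\Psi-N\psi$ satisfies $-Lq\ge y^{-3}$ for all large $s$. Choose $\sigma\ge C_*$ with $g\le\sigma y^{-3}$. Since $\min H\to\infty$, (25) gives $v(\cdot,T)\le\sigma q$ for large $T$. Replacing $v$ by $\sigma q$ for $s>T$ proves the claim.

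*Choice of parameters.* Assume now that $z^*$ is Lipschitz, and keep $\langle p_0,h\rangle=1$. Put $C_0=2\|z^*\|+\operatorname{Lip}z^*$. Since $|Z|\le Cy^{-2}$ and the initial state is Lipschitz, gradient estimates at scale $y$ give
$$
|Z|+|Z_y|\le C_1y^{-3}\qquad(0<t\le1),
$$
where $C_1$ depends only on $z^*$. Fix $\eta\in(0,1/4)$ and make the following choices in order.

1. Choose a smooth $v_0>-h$ with $v_0'(1)=0$, with $v_0\ge0$ near $y=0$, and with $\langle p_0,v_0\rangle<-1+\eta$. This is possible because $p_0$ is bounded.

2. Choose $d_0>0$ with $C_0d_0<\min(v_0+h)$.

3. The function $Lv_0$ is bounded above, because $Z\le K$ and $Z$ is bounded where $v_0<0$. So for a large constant $C_2$, the function $v=v_0+C_2s$ satisfies $v_s-Lv\ge1$ for $s\le1/(4K)$. Choose $\tau\le1/(4K)$ so small that $\langle p(\tau),v(\tau)\rangle<-1+\eta$ and $C_1^2d_0^{-6}\tau<\eta$. Put $d=d_0$ on $[0,\tau]$.

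4. Let $I_\tau=\int_\tau^\infty w^{6/7}ds$, which is finite by (15). Choose a smooth $d>0$ on $[\tau,\infty)$, with $d(\tau)=d_0$ and $d(s)=s$ for large $s$, such that
$$
84\int_\tau^\infty wd\,ds<1-\eta,\qquad 144\int_\tau^\infty d^{-6}ds\le\frac{144\cdot84^6I_\tau^7}{(1-2\eta)^6}+\eta. \tag{26}
$$
To do so, start from $(1-2\eta)w^{-1/7}/(84I_\tau)$, replace it by $s$ far out, and interpolate on two short intervals. The tails of $\int sw$ and $\int s^{-6}$ are small, so (26) holds.

5. By (17) and integration by parts,
$$
\int_\tau^\infty d'\langle p,\Lambda Z\rangle\,ds=84\int_\tau^\infty w\,(d-d_0)\,ds<1-\eta .
$$
So (21) holds with $v_\tau=v(\cdot,\tau)$ and $g=d'\Lambda Z+\eta'y^{-3}$, for some small $\eta'>0$. Continue $v$ past $\tau$ by (22).

*The supersolution.* Put $\zeta=Z+\epsilon v$ and $\lambda(s)=e^{-\epsilon d(s)}$. Define $s(t)$ by $ds/dt=\lambda^2$ and $s(0)=0$, and let
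$$
\bar z(y,t)=\lambda^2\zeta(1-\lambda+\lambda y,\ s).
$$
The scaling moves the singularity of $\zeta$ beyond the end of the rod. We have $\bar z_y(1,t)=0$ and
$$
\lambda^{-4}(\bar z_t-\bar z_{yy}-\bar z^2)=\epsilon(v_s-Lv-d'\Lambda Z)-\epsilon^2(v^2+d'\Lambda v).
$$
As a function of the arguments $(y,s)$ of $\zeta$, the right side is at least $\epsilon-C\epsilon^2$ for $s<\tau$, and at least $\epsilon\eta'y^{-3}-C\epsilon^2y^{-2}$ for $s>\tau$. So it is nonnegative for small $\epsilon$. By the second choice,
$$
\bar z(\cdot,0)\ge z^*+\epsilon(v_0-C_0d_0)-O(\epsilon^2)\ge z^*-\epsilon h .
$$
Apply the control $u=\bar z(0,t)-\bar z_y(0,t)$ to the state $z^*-\epsilon h$. Then $z\le\bar z$ by comparison, and the upward jump of $v$ preserves this inequality.

Fix $\lambda_0\le1/2$ with $\lambda_0^2(K+1)\le\eta_*$. We use this control until $s=\epsilon^{-1}\log(1/\lambda_0)$, when $\lambda=\lambda_0$. Up to that moment $\lambda\ge\lambda_0$ and $t=O(1/\epsilon)$, and $\delta=1-\lambda$ satisfies $c\epsilon d\le\delta\le\epsilon d$. Also
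$$
\bar z\le\lambda^2(K+C\epsilon/\delta),
$$
which is at most a constant throughout and at most $\eta_*$ at the end. We then use $u=-1$ for one unit of time and $u=0$ afterwards. By Section Two, this control is stabilizing.

*The cost.* In the first phase $u=\lambda^2\zeta(\delta,s)-\lambda^3\zeta_y(\delta,s)$. Hence
$$
|u|\le C_1\delta^{-3}+O(\epsilon)\quad(s<\tau),\qquad u=-12\lambda^3\delta^{-3}+O(\delta^{-2})\quad(s>\tau).
$$
In particular $\epsilon^3|u|\le Cd^{-3}$, and $\epsilon^3u\to-12d(s)^{-3}$ for fixed $s>\tau$. Since $dt=\lambda^{-2}ds$, dominated convergence gives
$$
\limsup_{\epsilon\to0}\epsilon^6\int_0^\infty u^2dt\le\eta+144\int_\tau^\infty d^{-6}ds,\qquad \int_0^\infty|u|\,dt=O(\epsilon^{-3}).
$$
For the state cost we integrate (2) over the rod and in time. We have $z\le C$ for a time $O(1/\epsilon)$ and $z\le0$ afterwards, so
$$
\int_0^\infty\!\!\int_0^1z^2\,dy\,dt=-\langle1,z^0\rangle+\int_0^\infty(z(0,t)-u)\,dt\le C\epsilon^{-3}.
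$$
By (26),
$$
\limsup_{\epsilon\to0}\epsilon^6V(z^*-\epsilon h)\le\frac{144\cdot84^6I_\tau^7}{(1-2\eta)^6}+2\eta. \tag{27}
$$

**Theorem.** *Let $z^*\in\partial\mathcal D$ be Lipschitz, and let $p_0$ and $w$ be as in Section Four. Then $I=\int_0^\infty w^{6/7}dt$ is finite. Put*
$$
\Gamma=144\cdot84^6I^7,\qquad u^*=-12(84I)^3w^{3/7},
$$
*and let $h\in C[0,1]$.*

*(a) If $\langle p_0,h\rangle=1$, then $\epsilon^6V(z^*-\epsilon h)\to\Gamma$ as $\epsilon\downarrow0$.*

*(b) For such $h$, any safe controls $u_\epsilon$ for $z^*-\epsilon h$ satisfy $\liminf\epsilon^6\int_0^\infty u_\epsilon^2dt\ge\Gamma$. If $\epsilon^6\int_0^\infty u_\epsilon^2dt\to\Gamma$, and in particular if their costs are $(1+o(1))V(z^*-\epsilon h)$, then $\epsilon^3u_\epsilon\to u^*$ in $L^2(0,\infty)$.*

*(c) If $\langle p_0,h\rangle\le0$, then for every $\epsilon>0$ the solution from $z^*-\epsilon h$ blows up under every control.*

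*Proof.* The right side of (27) is finite, so (20) with $h=1$ shows that $I<\infty$. Using $I_\tau\le I$ in (27) and letting $\eta\to0$ gives the upper bound in (a). The lower bounds in (a) and (b) are (20).

Suppose that $\epsilon^6\int u_\epsilon^2\to\Gamma$, and note that $\int(u^*)^2=\Gamma$. Since $\epsilon^3u_\epsilon$ is bounded in $L^2$, we may let $\chi$ increase to $1$ in (19). This gives $\liminf\int\epsilon^3u_\epsilon u^*\ge\Gamma$, so $\int(\epsilon^3u_\epsilon-u^*)^2\to0$.

In case (c), (16) would force a safe trajectory to equal $Z$. This is impossible because $Z$ is unbounded near $y=0$. $\square$

## VII. Example

Consider uniform initial temperatures $z^0\equiv\Theta$, as in the simulations of [10]. By Section Two, the stabilizable ones form an interval $\Theta<\Theta^*$ with $\Theta^*>0$. For $\varphi=(1-x^2)^5$,
$$
\int_0^1\frac{(\varphi'')^2}{\varphi}\,dx=100\int_0^1(1-x^2)(9x^2-1)^2dx=\frac{6080}{21},\qquad \int_0^1\varphi\,dx=\frac{256}{693}.
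$$
So $\gamma_5^2=3135/16<196$, and (5) gives $\Theta^*<14$. The observed thresholds $0.7$, $1$ and $4$ therefore cannot be continued to $14$ by a feedback of any degree.

The theorem with $z^*=\Theta^*$ and $h=1$ gives
$$
V(\Theta)\sim\frac{\Gamma}{(\Theta^*-\Theta)^6}\qquad(\Theta\uparrow\Theta^*).
$$
By (b), every feedback that prevents blow up from $\Theta$ spends at least this much control energy, to leading order. Near the edge, halving the remaining gap multiplies the least possible cost by about $64$.

## VIII. Conclusion

We have found the leading term of the optimal cost, and of every nearly optimal control, along inward transversal lines at each Lipschitz state on the edge of the stabilizable set. The state cost does not contribute to this term. The exponent six is the same at all such states. So is the exponential decay rate of the limiting control, which by (15) is $3\kappa/7$.

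The Lipschitz assumption was used only to start the supersolution, and we do not know whether it is needed. We have not evaluated $\Theta^*$ or $\Gamma$ numerically. Convergence in $L^2$ does not determine the control at $t=0$, so the growth of the optimal feedback itself at the edge remains open.
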